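\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\erf}{erf}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Exit Probability Bounds for Safe Exit Controllers\\ under Two-Sided Noise Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies lower bounds on the probability that a controlled stochastic differential equation leaves a set $\{0<h<1\}$ through $\{h=1\}$ within a given time. Xue derived such a bound from the condition $\LL h\geq ah-b$ with $a>b\geq0$. From the same condition, and assuming no explosion inside the set, we derive a closed-form bound that also uses lower and upper bounds on the variance rate of $h$. It equals Xue's bound when these are $0$ and $\infty$. It is strictly larger whenever the upper variance bound is finite and Xue's bound is positive, and it is positive at every initial state when the lower variance bound is positive. Over the infinite horizon it is the best possible bound for these data. Over finite horizons, for positive and finite variance bounds, we characterize the best possible bound by a parabolic equation in one space variable. We prove that a worst noise switches from its minimum to its maximum across a single curve, which lies in an explicit, exponentially shrinking band. The closed form extends to sets without unsafe boundary and yields a weaker linear constraint on the input. An example illustrates the gain.
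\end{abstract}

\section{Introduction}
\label{sec:intro}
Stochastic differential equations (SDEs) are a standard model for controlled systems under random disturbances. The probability that such a system completes a task safely can rarely be computed. It is therefore usually bounded by means of a barrier function, whose generator is required to satisfy an inequality.

Upper bounds on the probability of becoming unsafe go back to Kushner \cite{kushner} and were developed into computational methods in \cite{prajna,steinhardt,santoyo}. Xue \cite{xue} considered the complementary task of leaving a safe but uncomfortable set $\{0<h<1\}$ through its safe side before a deadline. The main theorem of \cite{xue} derives a lower bound for this task from the condition $\LL h\geq ah-b$. Conditions with general, time-dependent barrier functions followed in \cite{framework,refined}, and the bound in \cite{refined} is given by the same formula as in \cite{xue}. More recently, \cite{converse} showed that, for uniformly elliptic systems on bounded smooth domains, suitable polynomial barrier functions bring this formula arbitrarily close to the infinite-horizon probability. These works enlarge the choice of barrier function. They do not determine how much a given one certifies.

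On the other hand, the size of the noise is known to sharpen safety estimates. Nilsson and Ames \cite{nilsson} compare a Lyapunov-like function with an Ornstein--Uhlenbeck process, and Nishimura and Hoshino \cite{nishimura} use the ratio of drift to variance. In stochastic control, Pestien and Sudderth \cite{pestien} showed that this ratio governs the probability of reaching a goal without a deadline. McNamara \cite{mcnamara} studied the choice between two diffusion coefficients for a terminal reward, and Peng and Zhou \cite{peng} give the corresponding extremal tail probability as a two-piece Gaussian integral. Dynamic programming equations for reach-avoid and exit-time problems are studied, for instance, in \cite{esfahani,bai}.

In this paper, we ask what the condition of \cite{xue} implies when the variance rate of $h$ lies in an interval $[\ql,\qu]$. This is no restriction, since $[0,\infty]$ is allowed, and $\qu$ can always be taken finite on a bounded set. The deadline and the unsafe boundary make the question two-sided: strong noise is harmful near the target, while weak noise is harmful where the drift alone would arrive too late.

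The main contributions are as follows.
\begin{enumerate}
\item Theorem \ref{thm:main} gives a closed-form bound that contains the main theorem of \cite{xue} as the case $[0,\infty]$ and does not need $b\geq0$. For $\qu<\infty$ it strictly improves every positive bound of that theorem. Corollary \ref{cor:refined} gives the analogous improvement of \cite{refined}.
\item For $a>b\geq0$, Theorem \ref{thm:sharp} shows that the closed form is optimal over the infinite horizon. Over a finite horizon $T$ with $\ql=0$, it is optimal up to a factor $1+e^{-aT}$ in $\qu$.
\item For $0<\ql\leq\qu<\infty$, Theorem \ref{thm:exact} characterizes the optimal finite-horizon bound, even for an arbitrary smooth drift bound. Under the condition of \cite{xue}, it identifies a worst noise with a single switching curve and locates that curve.
\end{enumerate}
The Gaussian profile we use is the one in \cite{mcnamara,peng}, and the infinite-horizon extremal follows the principle of \cite{pestien}. The equation in Theorem \ref{thm:exact} is the one that dynamic programming predicts. What we add is the treatment of a deadline together with two absorbing boundaries, through Lemma \ref{lem:mono}, and the resulting structure of the worst case.

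This paper is organized as follows. Section \ref{sec:pre} states the problems. Section \ref{sec:ecs} proves the bounds and derives a linear program for the input. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

We write $t\wedge\tau=\min\{t,\tau\}$, $z^+=\max\{z,0\}$ and $\erf z=\frac{2}{\sqrt\pi}\int_0^z e^{-r^2}dr$. The closure and boundary of a set $\mathcal A$ are $\overline{\mathcal A}$ and $\partial\mathcal A$.

\section{Preliminaries}
\label{sec:pre}
This section introduces the system, the two exit problems of \cite{xue}, and the meaning of an optimal bound.

Consider the system
\begin{equation}
\label{eq:sde}
d\bm x=(\bm f_1(\bm x)+\bm f_2(\bm x)\bm u(\bm x))dt+\bm\sigma(\bm x)d\bm W
\end{equation}
in $\mathbb R^n$, where $\bm W$ is a standard Wiener process and $\bm u$ takes values in an input set $\mathcal U$. The coefficients and the controller are locally Lipschitz. The solution starting at $\bm x_0$ is denoted by $\bm x_t$.

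\begin{definition}
The generator and the variance rate of a twice continuously differentiable function $v$ are
\begin{align*}
\LL_{v,\bm u}&=\nabla v^\top(\bm f_1+\bm f_2\bm u)+\tfrac12\mathrm{tr}(\bm\sigma^\top\nabla^2v\,\bm\sigma),\\
q_v&=\|\bm\sigma^\top\nabla v\|^2 .
\end{align*}
\end{definition}

By It\^o's formula, $v(\bm x_t)$ has drift $\LL_{v,\bm u}(\bm x_t)$ and quadratic variation $\int q_v(\bm x_t)dt$.

Let $\CC$ be an open uncomfortable subset of a safe set $\mathcal S$, let $\bm x_0\in\CC$, and let $\tau$ be the first time at which $\bm x_t\in\partial\CC$. The functions $h$ and $g$ below are twice continuously differentiable.

\begin{definition}[Problem I]
Here $\mathcal S=\{h>0\}$, $\CC=\{0<h<1\}$ and $Y_t=h(\bm x_t)$.
\end{definition}

\begin{definition}[Problem II]
Here $\CC=\{g<1\}$, $\overline\CC\subset\mathcal S$ and $Y_t=g(\bm x_t)$.
\end{definition}

In both problems we seek lower bounds on
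\[
\PP_T=\PP(\tau\leq T,\ Y_\tau=1),\qquad \PP_\infty=\lim_{T\to\infty}\PP_T .
\]

\emph{Throughout, we assume that the solution does not explode while it is in $\CC$.} This holds if $\CC$ is bounded or the closed-loop coefficients grow at most linearly. It is also used in \cite{xue}, and it cannot be dropped: take $\dot x_1=x_1$, $\dot x_2=x_2^2$, $h=x_1$, and $x_2(0)$ large.

\begin{definition}[Optimal bound]
\label{def:V}
A closed-loop system in any dimension, together with a function $h$, is admissible for $(\alpha,\ql,\qu)$ if
\begin{equation}
\label{eq:cond}
\LL_{h,\bm u}\geq\alpha(h),\qquad \ql\leq q_h\leq\qu\qquad\text{on }\CC .
\end{equation}
The optimal bound $V(T,y)$ is the infimum of $\PP_T$ over all admissible systems and initial states with $h(\bm x_0)=y$. For Problem II, $g$ replaces $h$.
\end{definition}

Except in Lemma \ref{lem:pde} and Theorem \ref{thm:exact}, $\alpha(y)=ay-b$, and $\ql\in[0,\infty)$ and $\qu\in(0,\infty]$ are constants with $\ql\leq\qu$.

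To bound $V$ from above we use scalar equations
\begin{equation}
\label{eq:scalar}
dY=\alpha(Y)dt+\varsigma(t,Y)dW .
\end{equation}
If $\varsigma$ is bounded and locally Lipschitz and $\ql\leq\varsigma^2\leq\qu$, this is an admissible system with state $(Y,t)$. Coefficients specified only for $t\in[0,T]$ or $y\in[0,1]$ are continued constantly in that variable.

\section{Exit Controllers Synthesis}
\label{sec:ecs}
Subsection \ref{sec:I} proves the closed-form bound for Problem I, and Subsection \ref{sec:opt} studies the optimal bound. Subsection \ref{sec:II} treats Problem II, and Subsection \ref{sec:lp} gives the linear program.

\subsection{Exit Probability Bounds for Problem I}
\label{sec:I}
Let $\kappa=a-b>0$. For a remaining time $s>0$, put
\begin{gather*}
E_s=\int_0^se^{-ar}dr,\qquad D_s=\int_0^se^{-2ar}dr,\\
c_s=1-\kappa E_s,\qquad \xi_s(y)=\frac{y-c_s}{\sqrt{D_s}} .
\end{gather*}
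When $a>0$ we also allow $s=\infty$, with $c_\infty=b/a$ and $D_\infty=1/(2a)$. Direct computation gives
\begin{equation}
\label{eq:id}
\begin{gathered}
E_s'=e^{-as}=1-aE_s,\qquad D_s'=1-2aD_s,\\
c_s'=-(ac_s-b),\qquad 2D_s=(1+e^{-as})E_s .
\end{gathered}
\end{equation}
Thus $c_s$ is the level from which $\dot y=ay-b$ reaches $1$ in time $s$. In this notation, Theorem 1 of \cite{xue} states that $\LL_{h,\bm u}\geq ah-b$ on $\CC$ with $a>b\geq0$ implies $\PP_T\geq p_T(h(\bm x_0))$ for $T\in(0,\infty]$, where
\[
p_T(y)=\frac{(y-c_T)^+}{1-c_T} .
\]

Let $Q(z)=\ql$ for $z\leq0$ and $Q(z)=\qu$ for $z>0$, and define
\[
\varrho(z)=\exp\Big(-\frac{z^2}{2Q(z)}\Big),\qquad F(z)=\int_{-\infty}^z\varrho(r)dr .
\]
We set $\varrho=0$ where $Q=0$, and $\varrho=1$ where $Q=\infty$. Our bound is
\begin{equation}
\label{eq:B}
B_T(y)=\frac{F(\xi_T(y))-F(\xi_T(0))}{F(\xi_T(1))-F(\xi_T(0))} .
\end{equation}
The denominator is positive because $\xi_T(1)>\max\{0,\xi_T(0)\}$.

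The first lemma shows that, in the coordinate $\xi$, both boundaries move down as the deadline approaches.

\begin{lemma}
\label{lem:mono}
If $a>b$ and $y\leq1$, then $\xi_s(y)$ is increasing in $s$. Moreover, $\xi_s(y)\to-\infty$ as $(s,y)\to(0,y_0)$ with $y_0<1$.
\end{lemma}
\begin{proof}
By \eqref{eq:id},
\begin{align*}
2D_s^{3/2}\,\partial_s\xi_s(y)&=2D_s(ay-b)-(y-c_s)\\
&=e^{-as}\big[(1-y)e^{-as}+\kappa E_s\big]>0 .
\end{align*}
The limit follows from $c_s\to1$ and $D_s\to0$.
\end{proof}

The second lemma uses the inequality
\begin{equation}
\label{eq:relaxed}
\LL_{h,\bm u}\geq ah-b-\frac{h-c_s}{2D_s}\Big(1-\frac{q_h}{Q(h-c_s)}\Big),
\end{equation}
which is understood to impose nothing where $Q(h-c_s)=0$. If $\ql\leq q_h\leq\qu$, the subtracted term is nonnegative for either sign of $h-c_s$. Hence \eqref{eq:cond} implies \eqref{eq:relaxed}.

\begin{lemma}
\label{lem:sub}
Let $a>b$ and $T<\infty$. Suppose that \eqref{eq:relaxed} holds at $\bm x_t$ with $s=T-t$ for all $t<T\wedge\tau$. Put $Z_t=\xi_{T-t}(Y_t)$. Then $M_t=F(Z_{t\wedge\tau})$, $0\leq t<T$, is a submartingale with values in $[0,F(\xi_T(1))]$.
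\end{lemma}
\begin{proof}
The range follows from $Y_{t\wedge\tau}\leq1$ and Lemma \ref{lem:mono}. By It\^o's formula and \eqref{eq:id}, before $\tau$,
\[
dZ=\Big[\frac{\LL_{h,\bm u}-aY+b}{\sqrt{D_s}}+\frac{Z}{2D_s}\Big]dt+\frac{\nabla h^\top\bm\sigma\,d\bm W}{\sqrt{D_s}} .
\]
If $\ql>0$, then $F$ is twice continuously differentiable and $F''(z)=-z\varrho(z)/Q(z)$. The drift of $F(Z)$ is therefore
\[
\frac{\varrho(Z)}{\sqrt{D_s}}\Big[\LL_{h,\bm u}-aY+b+\frac{Y-c_s}{2D_s}\Big(1-\frac{q_h}{Q(Z)}\Big)\Big],
\]
which is nonnegative by \eqref{eq:relaxed}.

If $\ql=0$, then $F$ is the positive part of the smooth function $z\mapsto\int_0^ze^{-r^2/(2\qu)}dr$. Tanaka's formula gives the same drift on $\{Z>0\}$, no drift on $\{Z\leq0\}$, and a nondecreasing local time term.

In both cases $M$ is a bounded local submartingale, and hence a submartingale.
\end{proof}

To compare $B_T$ with $p_T$, define
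\[
H_\lambda(p)=\frac{\erf(\lambda p)}{\erf\lambda},\quad H_0(p)=p,\quad \lambda_T=\frac{\xi_T(1)}{\sqrt{2\qu}} .
\]
For $a\neq0$, we have $\lambda_T^2=\frac{(a-b)^2}{a\qu}\tanh\frac{aT}{2}$.

\begin{theorem}
\label{thm:main}
Suppose that a controller satisfies \eqref{eq:cond} with $\alpha(y)=ay-b$ and $a>b$. Let $0<T<\infty$, or let $T=\infty$ and $a>0$. Then
\[
\PP_T\geq B_T(h(\bm x_0)),
\]
and this bound is positive if $\ql>0$. If also $b\geq0$, then for $0<y<1$,
\begin{equation}
\label{eq:chain}
B_T(y)\geq H_{\lambda_T}(p_T(y))\geq p_T(y).
\end{equation}
The first inequality is an equality if $\ql=0$. The second is an equality if $\qu=\infty$, and is strict if $\qu<\infty$ and $p_T(y)>0$.
\end{theorem}
\begin{proof}
Let $T<\infty$, and let $t\uparrow T$ in Lemma \ref{lem:sub}. There are three cases.
\begin{itemize}
\item If $\tau\leq T$ and $Y_\tau=1$, then $M_t\leq F(\xi_T(1))$.
\item If $\tau<T$ and $Y_\tau=0$, then eventually $M_t=F(\xi_{T-\tau}(0))\leq F(\xi_T(0))$, by Lemma \ref{lem:mono}.
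\item Otherwise $\tau\geq T$ and $Y_T<1$, so $M_t\to0\leq F(\xi_T(0))$, again by Lemma \ref{lem:mono}.
\end{itemize}
The submartingale property and the reverse Fatou lemma give
\[
F(\xi_T(Y_0))\leq\PP_TF(\xi_T(1))+(1-\PP_T)F(\xi_T(0)),
\]
which is the claimed bound. For $T=\infty$, pass to the limit. If $\ql>0$, then $F$ is strictly increasing, so the bound is positive.

Now let $b\geq0$. Then $c_T=\frac ba+(1-\frac ba)e^{-aT}\geq0$, so $m=F(0)-F(\xi_T(0))\geq0$, with $m=0$ if $\ql=0$. For $y\leq c_T$ the assertions are immediate. For $y>c_T$, put $p=p_T(y)$, $z=\xi_T(1)$ and $I=F-F(0)$. Then $\xi_T(y)=pz$, and
\[
B_T(y)=\frac{m+I(pz)}{m+I(z)}\geq\frac{I(pz)}{I(z)}=H_{\lambda_T}(p).
\]
Finally, for $\lambda>0$ the function $H_\lambda$ is strictly concave on $[0,1]$ and fixes both endpoints.
\end{proof}

Since $1-\erf z\leq e^{-z^2}$ for $z\geq0$, \eqref{eq:chain} gives
\[
1-\PP_T\leq\exp\Big(-\frac{(h(\bm x_0)-c_T)^2}{2\qu D_T}\Big)\quad\text{if }h(\bm x_0)>c_T .
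\]
So wherever the bound of \cite{xue} is positive, the certified failure probability is exponentially small in $1/\qu$. In contrast, $1-p_T$ does not depend on the noise.

The same improvement applies to general barrier functions. Theorem 2 of \cite{refined} obtains the bound $p_T(v(0,\bm x_0))$ from \eqref{eq:general} below, together with $a\geq0$ and one more condition on the boundary of the target.

\begin{corollary}
\label{cor:refined}
Let $\mathcal X$ be open, let $\mathcal X_r\subset\mathcal X$ be closed, and put $\CC=\mathcal X\setminus\mathcal X_r$. Let $a>b$ and $T<\infty$. Suppose that $v(t,\bm x)$ is of class $C^{1,2}$ and, for $t\in[0,T]$,
\begin{equation}
\label{eq:general}
\begin{cases}
\partial_tv+\LL_{v,\bm u}\geq av-b&\text{on }\CC,\\
\partial_tv\geq av-b&\text{on }\partial\mathcal X,\\
v\leq1&\text{on }\overline\CC .
\end{cases}
\end{equation}
If $q_v\leq\qu$ on $[0,T]\times\CC$, then
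\[
\PP(\tau\leq T,\ \bm x_\tau\in\mathcal X_r)\geq H_{\lambda_T}\big(p_T(v(0,\bm x_0))\big).
\]
\end{corollary}
\begin{proof}
The proof of Lemma \ref{lem:sub} applies to $Y_t=v(t,\bm x_t)$ with $\ql=0$. For $\bm x\in\partial\mathcal X\cap\overline\CC$, the function $e^{-at}(v(t,\bm x)-c_{T-t})$ is nondecreasing in $t$ and nonpositive at $T$. Hence $M$ vanishes after an exit through $\partial\mathcal X$. On $\{\tau\geq T\}$ we have $M_t\leq F(\xi_{T-t}(1))\to F(0)=0$. Thus the probability in question is at least $F(\xi_T(Y_0))/F(\xi_T(1))$, which is the stated bound.
\end{proof}

\subsection{Optimal Bounds for Problem I}
\label{sec:opt}
We first compare the closed form with the optimal bound $V$. The last assertion below shows that, for given $a$ and $b$, the bound of \cite{xue} cannot be improved without further information on the system.

\begin{theorem}
\label{thm:sharp}
Let $\alpha(y)=ay-b$ with $a>b\geq0$.
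\begin{enumerate}
\item $V(\infty,y)=B_\infty(y)$ for every interval $[\ql,\qu]$.
\item If $\ql=0$, $\qu<\infty$ and $T<\infty$, then
\[
H_{\lambda_T}(p_T(y))\leq V(T,y)\leq H_{\mu_T}(p_T(y)),
\]
where $\mu_T^2=(1+e^{-aT})\lambda_T^2$.
\item If $\ql=0$ and $\qu=\infty$, then $V(T,y)=p_T(y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
All lower bounds follow from Theorem \ref{thm:main}.

1) Put $\theta=b/a$. For large $j$, let $q_j$ equal $\max\{\ql,1/j\}$ on $(-\infty,\theta]$, equal $\min\{\qu,j\}$ on $[\theta+1/j,\infty)$, and be affine in between. Equation \eqref{eq:scalar} with $\varsigma^2=q_j(Y)$ has scale density
\[
\rho_j(z)=\exp\Big(-\int_\theta^z\frac{2a(r-\theta)}{q_j(r)}dr\Big)\leq1,
\]
so $\PP_\infty=\int_0^y\rho_j/\int_0^1\rho_j$. The interval $[\theta,\theta+1/j]$ contributes at most $a/j$ to the integral in the exponent. Therefore $\rho_j(z)\to\varrho(\xi_\infty(z))$ for $z\neq\theta$, and $\PP_\infty\to B_\infty(y)$ by dominated convergence.

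2) Fix $S>T$ and $\delta>0$. For $t\leq T$, put $R=(Y-c_{S-t})/(1-c_{S-t})$, and take $\varsigma=\sqrt{\qu}\min\{1,R^+/\delta\}$ in \eqref{eq:scalar}. By \eqref{eq:id},
\[
dR=\frac{R}{E_{S-t}}dt+\frac{\varsigma}{\kappa E_{S-t}}dW .
\]
A successful exit requires $R=1$. If $R_0\leq0$, then $R$ stays nonpositive and $\PP_T=0$. Otherwise $R_0=p_S(y)$, and $R$ stays nonnegative by pathwise uniqueness, since $R\equiv0$ is a solution.

Let $H=H_{\mu_S}$. Then $H''(R)=-2\mu_S^2RH'(R)$, and $\mu_S^2=\kappa^2E_S/\qu$ by \eqref{eq:id}. Where $R\geq\delta$, the drift of $H(R)$ equals
\[
RH'(R)\,\frac{E_{S-t}-E_S}{E_{S-t}^2}\leq0 .
\]
Where $0\leq R<\delta$, it is at most $\delta H'(0)/E_{S-T}$. Stopping at $T\wedge\tau$ gives
\[
\PP_T\leq H(p_S(y))+T\delta H'(0)/E_{S-T} .
\]
Let $\delta\downarrow0$ and then $S\downarrow T$.

3) For finite $T$, the systems in 2) are admissible for $[0,\infty]$, and $\mu_T\to0$ as their variance bound tends to infinity. For $T=\infty$, use 1).
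\end{proof}

We now determine $V$ over finite horizons when the noise has a positive lower bound. For the rest of this subsection, $\alpha$, $\ql$ and $\qu$ are smooth real functions on $[0,1]$ with $0<\ql\leq\qu$, and the noise condition in \eqref{eq:cond} reads $\ql(h)\leq q_h\leq\qu(h)$. Subscripts on functions of $(s,y)$ denote partial derivatives.

We use the following special case of the classical solvability theory and the Evans--Krylov estimates for concave, uniformly parabolic equations \cite[Chs.~5--6]{krylov87}, \cite[Ch.~XIV]{lieberman}.

\begin{lemma}[\cite{krylov87,lieberman}]
\label{lem:pde}
Let $\Gamma$ be smooth and concave, with $\Gamma(0)=0$ and $0\leq\Gamma'\leq1$. Let $\varphi:[0,1]\to[0,1]$ be smooth and constant near each endpoint, so that the corner compatibility conditions hold. Then
\begin{equation}
\label{eq:smooth}
v_s=\tfrac12\big[\ql v_{yy}+(\qu-\ql)\Gamma(v_{yy})\big]+\alpha v_y
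\end{equation}
has a solution $v\in C^{1,2}([0,\infty)\times[0,1])$ that is smooth in the interior and equals $\varphi(y)$ when $s=0$ or $y\in\{0,1\}$. On compact interior sets, $v$, $v_s$, $v_y$ and $v_{yy}$ satisfy H\"older bounds independent of $\Gamma$ and $\varphi$.
\end{lemma}

\begin{theorem}
\label{thm:exact}
Let $\alpha,\ql,\qu$ be smooth on $[0,1]$ with $0<\ql\leq\qu$, and put $G(y,r)=\frac12\min\{\ql(y)r,\qu(y)r\}$.
\begin{enumerate}
\item The optimal bound $V$ is the unique $[0,1]$-valued $C^{1,2}$ solution of
\begin{equation}
\label{eq:hjb}
V_s=G(y,V_{yy})+\alpha V_y,\qquad s>0,\ 0<y<1,
\end{equation}
that tends to $1$ at the boundary points $(s,1)$ with $s>0$, and to $0$ at all boundary points with $y<1$.
\item Let $\alpha(y)=ay-b$ with $a>b\geq0$. There is a Borel function $\gamma$ with values in $[b/a,1]$ such that $V(s,\cdot)$ is convex below $\gamma(s)$ and concave above it. Equation \eqref{eq:scalar} with
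\begin{equation}
\label{eq:worst}
\varsigma^2(t,y)=\begin{cases}\ql(y),&y\leq\gamma(T-t),\\ \qu(y),&y>\gamma(T-t)\end{cases}
\end{equation}
has a weak solution, and it satisfies $\PP_T=V(T,Y_0)$.
\item If, in addition, $\ql$ and $\qu$ are constant, then $\gamma$ can be chosen so that
\[
\tfrac ba\leq\gamma(s)\leq\tfrac ba+\big(1-\tfrac ba\big)e^{-as} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: smooth approximation.} Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. For $0<\varepsilon<1$, put $\Gamma(r)=\int_0^r\chi(z/\varepsilon)dz$. Then $\Gamma(r)=\vartheta(r)r$ with $\vartheta$ continuous and $[0,1]$-valued. Write the second-order part of \eqref{eq:smooth} as $G^\varepsilon(y,v_{yy})$. For a constant $K$ independent of $\varepsilon$,
\begin{equation}
\label{eq:Geps}
0\leq G^\varepsilon-G\leq K\varepsilon,\quad |G^\varepsilon_y|\leq K|r|,\quad |r|\leq K|G^\varepsilon| .
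\end{equation}
Also, $G^\varepsilon(y,r)$ has the sign of $r$.

Choose a smooth nondecreasing $\varphi$ that vanishes on $[0,1-\varepsilon]$, equals $1$ near $1$, and is convex to the left of some point $y_\varepsilon\in(0,1)$ and concave to its right. Let $v=v^\varepsilon$ be given by Lemma \ref{lem:pde}. The maximum principle gives $0\leq v\leq1$, so $v_y\geq0$ on the parabolic boundary. By \eqref{eq:Geps}, differentiating \eqref{eq:smooth} yields a linear homogeneous parabolic equation for $v_y$ with bounded coefficients. Hence $v_y\geq0$ everywhere.

For any admissible system, the drift of $v(T-t,Y_t)$ is then at least $G-G^\varepsilon\geq-K\varepsilon$. Stopping at $T\wedge\tau$ gives
\[
v^\varepsilon(T,Y_0)\leq\PP_T+\PP(\tau>T,\ Y_T>1-\varepsilon)+K\varepsilon T .
\]
For a fixed system the last two terms vanish as $\varepsilon\to0$. Thus $\limsup_{\varepsilon\to0}v^\varepsilon\leq V$.

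Conversely, fix $\varepsilon$. Approximate $\vartheta(v_{yy}(T-t,y))$ uniformly on $[0,T]\times[0,1]$ by smooth $[0,1]$-valued functions $\vartheta_j$, and take $\varsigma^2=\ql+(\qu-\ql)\vartheta_j$ in \eqref{eq:scalar}. The drift of $v(T-t,Y_t)$ tends to zero uniformly as $j\to\infty$. Since $v\geq0$ and $v(\cdot,1)=1$, we obtain $V\leq v^\varepsilon$.

Therefore $v^\varepsilon\to V$ pointwise. By Lemma \ref{lem:pde} and the Arzel\`a--Ascoli theorem, the convergence holds locally in $C^{1,2}$. So $V$ solves \eqref{eq:hjb} and $V_y\geq0$. Moreover $V_s\geq0$ by Definition \ref{def:V}.

\emph{Step 2: boundary values.} The function $V$ is at most the exit probability of \eqref{eq:scalar} with $\varsigma^2=\qu(Y)$. That probability tends to $0$ as $y\to0$, uniformly in $s$, by the scale function formula. It also tends to $0$ as $(s,y)\to(0,y_0)$ with $y_0<1$, because the coefficients are bounded.

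Next choose $L>0$ with $L\ql/2\geq1+|\alpha|$ on $[0,1]$, and put $\psi(y)=e^L-e^{Ly}$. For every admissible system, $\psi(Y_t)$ is nonnegative and has drift at most $-L$ before $\tau$. Hence
\[
\psi(Y_0)\geq\psi(0)\PP(\tau\leq s,\ Y_\tau=0)+Ls\,\PP(\tau>s).
\]
It follows that $1-V(s,y)\leq\psi(y)/\min\{\psi(0),Ls\}$, which gives the limit at $y=1$.

\emph{Step 3: comparison.} Let $\widehat V$ be any solution as in 1). Let $U\leq1$ be continuous in the open strip, solve \eqref{eq:hjb} classically where it is positive, and tend to $0$ at the boundary points with $y<1$. We claim that $U\leq\widehat V$.

For $\delta>0$, put $d(s,y)=U(s,y)-\widehat V(s+\delta,y)$. Its upper limit is nonpositive at every boundary point, including the corner $(0,1)$. If $d-\delta s$ had a positive supremum on $(0,T]\times(0,1)$, it would be attained at a point with $U>0$, $d_s\geq\delta$, $d_y=0$ and $d_{yy}\leq0$. Since $G$ is increasing in $r$, \eqref{eq:hjb} gives $d_s\leq0$ there, a contradiction. Letting $\delta\downarrow0$ proves the claim. Applying it in both directions to two solutions completes 1).

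\emph{Step 4: a single sign change.} Let $\alpha(y)=ay-b$ with $a>b\geq0$. We use the classical nodal-domain argument for scalar parabolic equations; see \cite{matano}. For $v=v^\varepsilon$, put
\[
w=v_{yy},\qquad \omega=G^\varepsilon(y,w)=v_s-\alpha v_y .
\]
Differentiating twice gives $w_s=\omega_{yy}+\alpha w_y+2aw$, and so
\[
\omega_s=G^\varepsilon_r\,\omega_{yy}+\alpha\omega_y+\big(2aG^\varepsilon_rw-\alpha G^\varepsilon_y\big).
\]
By \eqref{eq:Geps}, the last term is a bounded multiple of $\omega$. Thus $\omega$ obeys the maximum principle.

On $y=0$ we have $\omega=bv_y\geq0$, and on $y=1$ we have $\omega=-\kappa v_y\leq0$. On $s=0$, $\omega$ has the sign of $\varphi''$. The point $(0,y_\varepsilon)$ therefore splits the parabolic boundary into a left arc, where $\omega\geq0$, and a right arc, where $\omega\leq0$.

Suppose that $\omega(s,y_1)<0<\omega(s,y_2)$ with $0<y_1<y_2<1$. By the maximum principle, each component of $\{\omega\neq0\}$ in $[0,s]\times[0,1]$ meets the parabolic boundary. So a path in $\{\omega<0\}$ joins $(s,y_1)$ to the right arc, and a path in $\{\omega>0\}$ joins $(s,y_2)$ to the left arc. Their endpoints alternate on the boundary of the rectangle. The paths must then intersect, which is impossible.

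Letting $\varepsilon\to0$, we find no $y_1<y_2$ with $V_{yy}(s,y_1)<0<V_{yy}(s,y_2)$. Define
\[
\gamma(s)=\inf\big(\{y:V_{yy}(s,y)<0\}\cup\{1\}\big).
\]
This function is upper semicontinuous, hence Borel, and it separates the convex and concave parts. For $y\leq b/a$ we have $G(y,V_{yy})=V_s-\alpha V_y\geq0$, so $\gamma\geq b/a$.

\emph{Step 5: location of the curve.} Let $\ql$ and $\qu$ be constant, and write $G(r)$ for $G(y,r)$. Introduce $\eta=\log(e^{2as}-1)$ and $z=\xi_s(y)$, and write $\widetilde V(\eta,z)=V(s,y)$. Since $d\eta/ds=1/D_s$, \eqref{eq:id} transforms \eqref{eq:hjb} into
\begin{equation}
\label{eq:auto}
\widetilde V_\eta=D_sG(V_{yy})+\frac{y-c_s}{2}V_y=G(\widetilde V_{zz})+\frac z2\widetilde V_z .
\end{equation}
The last expression does not involve $\eta$ explicitly. Extend $V$ by zero to $y\leq0$, and for $\delta>0$ put $U(s,y)=\widetilde V(\eta+\delta,z)$. Thus $U(s,y)=V(s',y')$, where
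\[
e^{2as'}-1=e^\delta(e^{2as}-1),\qquad \xi_{s'}(y')=\xi_s(y).
\]
Lemma \ref{lem:mono} gives $y'\leq y$. Hence $U$ is well defined and $0\leq U(s,y)\leq V(s',y)$, so $U$ tends to $0$ at the boundary points with $y<1$. By \eqref{eq:auto}, $U$ solves \eqref{eq:hjb} where it is positive.

Step 3 gives $U\leq V$, and therefore $\widetilde V_\eta\leq0$. By \eqref{eq:auto} and $V_y\geq0$, we get $V_{yy}\leq0$ for $y\geq c_s$. We may thus replace $\gamma(s)$ by $\min\{\gamma(s),c_s\}$, which proves 3).

\emph{Step 6: attainment.} Take either choice of $\gamma$. The coefficients in \eqref{eq:worst} are bounded, measurable and uniformly nondegenerate, so a weak solution exists \cite[Sec.~2.6]{krylov80}. By construction, $\frac12\varsigma^2V_{yy}=G(y,V_{yy})$. Hence $V(T-t\wedge\tau,Y_{t\wedge\tau})$ is a bounded martingale on $[0,T)$. By Step 2, it converges to the indicator of a successful exit, except possibly on the event $\{Y_T=1\}$ for the unstopped process.

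It remains to show that this event is null. Put $\Delta=Y_T-1$ and $m_t=(Y_t-1)^2+T-t$, and let $\mathcal F_t$ be the filtration. The bounds on the coefficients give a constant $K_1$ such that, for $t$ close to $T$,
\[
\mathbb E[\Delta^2|\mathcal F_t]\geq m_t/K_1,\qquad \mathbb E[\Delta^4|\mathcal F_t]\leq K_1m_t^2 .
\]
By the Cauchy--Schwarz inequality, $\PP(\Delta\neq0|\mathcal F_t)\geq K_1^{-3}$. Since $Y$ is continuous, L\'evy's zero-one law applies as $t\uparrow T$ and shows that $\Delta\neq0$ almost surely. Thus $\PP_T=V(T,Y_0)$.
\end{proof}

The closed form \eqref{eq:B} is built on the switching curve $c_s$, which is the upper edge of the band in 3).

\subsection{Exit Probability Bounds for Problem II}
\label{sec:II}
In Problem II there is no unsafe exit, and the term $F(\xi_T(0))$ disappears.

\begin{theorem}
\label{thm:II}
Suppose that $\LL_{g,\bm u}\geq ag-b$ and $\ql\leq q_g\leq\qu$ on $\CC$, with $a>b$. Let $0<T<\infty$, or let $T=\infty$ and $a>0$. Then, with $y=g(\bm x_0)$,
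\[
\PP_T\geq\frac{F(\xi_T(y))}{F(\xi_T(1))}\geq H_{\lambda_T}(p_T(y))\geq p_T(y).
\]
The first bound is optimal for $T=\infty$. Assertions 2) and 3) of Theorem \ref{thm:sharp} hold for Problem II for all $a>b$ and $T<\infty$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:sub} uses no lower bound on $Y$, so it applies to $g$. In the proof of Theorem \ref{thm:main} the second case does not occur, and $M_t\to0$ in the third. This gives the first inequality. The others follow as in that proof, with $m=F(0)$.

For optimality, use the scalar systems of Theorem \ref{thm:sharp}, with safe set $\{Y<2\}$. In part 1), the exit probability becomes $\int_{-\infty}^y\rho_j/\int_{-\infty}^1\rho_j$. On $(-\infty,\theta]$ the densities are dominated by one Gaussian function, so the passage to the limit remains valid. Parts 2) and 3) use neither the boundary $Y=0$ nor the signs of $a$ and $b$.
\end{proof}

For $a\geq0$, $p_T$ is the bound in Theorem 2 of \cite{xue}. For $a<0$, that theorem bounds the failure probability by $(1-y)/(\kappa T)$. Theorem \ref{thm:II} replaces $T$ by $E_T=(e^{|a|T}-1)/|a|$, even without information on the noise.

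\subsection{Linear-Program-Based Controllers}
\label{sec:lp}
The input does not enter $q_h$, so \eqref{eq:relaxed} is linear in $\bm u$. Fix $a>b$, $T<\infty$ and constants $\ql\leq q_h\leq\qu$. For a polytope $\mathcal U$ and a nominal input $\bm u_0$, the input at $(t,\bm x)$ can be obtained from the linear program
\begin{equation}
\label{eq:lp}
\min_{\bm u\in\mathcal U}\|\bm u-\bm u_0\|_1\quad\text{s.t. \eqref{eq:relaxed} with }s=T-t .
\end{equation}
Its feasible set contains every input in $\mathcal U$ with $\LL_{h,\bm u}\geq ah-b$.

The proof of Theorem \ref{thm:main} uses only \eqref{eq:relaxed}. Hence any measurable feedback that is feasible for \eqref{eq:lp} achieves $\PP_T\geq B_T(h(\bm x_0))$, provided the closed loop has a solution up to $T\wedge\tau$. The same holds in Problem II with the bound of Theorem \ref{thm:II}. The constants $a$ and $b$ must stay fixed along the trajectory; the theorems do not cover choosing them anew at each state.

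\section{Examples}
\label{sec:ex}
Consider the system
\[
dx_1=u\,dt+\tfrac18\sqrt{5+3\sin x_2}\,dW_1,\qquad dx_2=dW_2 .
\]

For Problem I, take $h=x_1$ and $u=x_1-\frac14$. Then $\LL_{h,u}=h-\frac14$ and $\frac1{32}\leq q_h\leq\frac18$. For $T=\log3$ we have $c_T=\frac12$ and $D_T=\frac49$. Table \ref{tab} lists the resulting bounds.

\begin{table}[h]
\centering
\caption{Lower bounds on $\PP_T$ for $T=\log 3$, rounded down.}
\label{tab}
\begin{tabular}{l|ccccc}
$h(\bm x_0)$&0.4&0.5&0.6&0.75&0.9\\\hline
$p_T$ \cite{xue}&0&0&0.2&0.5&0.8\\
$B_T$, $[0,1/8]$&0&0&0.340&0.736&0.942\\
$B_T$, $[1/32,1/8]$&0.135&0.341&0.565&0.826&0.961
\end{tabular}
\end{table}

If the noise amplitude is divided by four, then $\lambda_T=6$. The bound at $h(\bm x_0)=0.75$ then exceeds $0.9999$, while $p_T$ stays at $0.5$. With the original noise, $T=\infty$ and $h(\bm x_0)=0.5$, the bound rises from $1/3$ to $B_\infty\approx0.787$, which is optimal for these data.

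For Problem II, take $g=x_1$, $u=2-x_1$ and $g(\bm x_0)=0$, so that $a=-1$ and $b=-2$. For $T=5$, the bound of \cite{xue} is $0.8$. Theorem \ref{thm:II} gives at least $1-1/(e^5-1)>0.993$.

\section{Conclusion}
\label{sec:con}
This paper combined the safe exit condition of \cite{xue} with the range of the variance rate of the barrier function. The resulting closed form contains the earlier bound, strictly improves its positive values when the variance rate is bounded, and is optimal over the infinite horizon. For positive and finite variance bounds, we characterized the optimal finite-horizon bound and showed that it is attained by a noise with a single switching curve.

We have no explicit formula for that curve, and we do not claim that the closed form is optimal over finite horizons in general. When $\ql=0$ and $\qu<\infty$, we have only enclosed the finite-horizon optimum between two explicit bounds. The regularity and monotonicity of the switching curve remain to be studied.

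\begin{thebibliography}{99}
\bibitem{kushner} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.
\bibitem{prajna} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control}, 52(8), 2007.
\bibitem{steinhardt} J.~Steinhardt and R.~Tedrake. Finite-time regional verification of stochastic non-linear systems. \emph{Int. J. Robotics Research}, 31(7), 2012.
\bibitem{santoyo} C.~Santoyo, M.~Dutreix, and S.~Coogan. A barrier function approach to finite-time stochastic system verification and control. \emph{Automatica}, 125, 2021.
\bibitem{xue} B.~Xue. Safe exit controllers synthesis for continuous-time stochastic systems. arXiv:2310.05088, 2023.
\bibitem{framework} B.~Xue. A new framework for bounding reachability probabilities of continuous-time stochastic systems. arXiv:2312.15843.
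\bibitem{refined} B.~Xue, C.-H.~L. Ong, D.~Wagner, and P.~Wang. Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems. arXiv:2509.18518, 2025.
\bibitem{converse} B.~Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981, 2026.
\bibitem{nilsson} P.~Nilsson and A.~D. Ames. Lyapunov-like conditions for tight exit probability bounds through comparison theorems for SDEs. In \emph{American Control Conference}, 2020.
\bibitem{nishimura} Y.~Nishimura and K.~Hoshino. Control barrier functions for stochastic systems with quantitative evaluation of probability. arXiv:2209.08728, 2022.
\bibitem{pestien} V.~C. Pestien and W.~D. Sudderth. Continuous-time red and black: how to control a diffusion to a goal. \emph{Math. Oper. Res.}, 10(4):599--611, 1985.
\bibitem{mcnamara} J.~M. McNamara. Optimal control of the diffusion coefficient of a simple diffusion process. \emph{Math. Oper. Res.}, 8(3), 1983.
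\bibitem{peng} S.~Peng and Q.~Zhou. A hypothesis-testing perspective on the G-normal distribution theory. arXiv:1909.03530, 2019.
\bibitem{esfahani} P.~Mohajerin Esfahani, D.~Chatterjee, and J.~Lygeros. The stochastic reach-avoid problem and set characterization for diffusions. arXiv:1202.4375, 2012.
\bibitem{bai} L.~Bai and L.~Miao. Classical solutions for a finite-horizon exit-time problem with degenerate diffusion control. arXiv:2609.15581, 2026.
\bibitem{krylov87} N.~V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.
\bibitem{lieberman} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\bibitem{matano} H.~Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 29, 1982.
\bibitem{krylov80} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
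\end{thebibliography}

\end{document}
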